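# The Exact Exponent of $k$-Median for Pure Dynamic Programming in Subexponential Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fomin, Golovach, Inamdar, Purohit and Saurabh solved $k$-Median and $k$-Means on $n$ points in time $O^*(1.89^n)$ and polynomial space. We determine how far this running time can be improved by *pure dynamic programming* with little memory. Here a pure dynamic program is a fixed sequence of $\min$ and $+$ operations on the distances, which may depend on $n$ and $k$. With $2^{o(n)}$ registers, the optimal number of operations for the worst $k$ is $\gamma^{n\pm o(n)}$, where
$$\gamma=(6075/1024)^{1/3}\approx 1.8103 .$$
We also find the optimal exponent for every individual $k$. The upper bound uses polynomially many registers and does not need the triangle inequality. The lower bound uses no complexity hypothesis and holds even for Euclidean inputs of dimension $n-1$.

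With unrestricted memory, the optimal base in this model lies between $1.5875$ and $1.7548$. For the facility location version with $m$ facilities and at least $6m^2$ clients, pure dynamic programs need $\binom mk$ operations.

## 1 Introduction

Clustering asks for a few centers that represent a set of points well. We study the exact complexity of the following standard formulation.

> **$k$-Median**
>
> *Input:* A metric space $(X,d)$ with $n$ points, and an integer $1\le k\le n$.
>
> *Task:* Compute the minimum of $\sum_{x\in X}\min_{c\in C}d(x,c)$ over all $C\subseteq X$ with $|C|=k$.

In $k$-Means the distances are squared. All our results hold for it as well, with the squared distances as inputs.

Trying all sets of centers takes time $O^*(2^n)$. Fomin et al. [1] reduced this to $O^*(1.89^n)$. They guess the centers of the clusters with at least three points and complete the solution by weighted matching. They asked whether the metric properties of $d$ allow a smaller base.

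Their lower bounds assume the Exponential Time Hypothesis and the Set Cover Conjecture. Refutations of both were announced in late 2026: see [2] for the former, including an account of the preprints of OpenAI and Anthropic, and [3, 4] for the latter. This makes it natural to look for unconditional limits on specific methods.

We consider pure dynamic programming, formalized by *$(\min,+)$ programs*. Each step of such a program writes to a register the minimum or the sum of two registers, input distances or constants. If registers are not counted, these are the tropical circuits of Jerrum and Snir [5]; see Jukna [6]. Korhonen [7] and Kluk and Nederlof [8] used them to prove lower bounds for independent set and connectivity problems. Closest to our setting are the lower bounds of Shamir and Snir [9] for monotone formulas, including those for the permanent, and of Arvind, Joglekar and Srinivasan [10] for monotone circuits of constant width. We are not aware of earlier work that determines the cost of $k$-Median in these models.

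To state the result, put
$$w_r(s)=s(1-s)^{r-1}+4^{1-r}(1-s)^r\qquad(r\ge1,\ 0\le s\le 1)$$
and
$$\Lambda(n,k)=\begin{cases}(6075/1024)^{(n-k)/2}&\text{if }k\ge n/3,\\[2pt] 1\big/\max_{s}\,w_q(s)^{k-j}\,w_{q+1}(s)^{j}&\text{if }k<n/3,\ n=qk+j,\ 0\le j<k.\end{cases}$$
We always have $\Lambda(n,k)\le\gamma^n$, with equality for $k=n/3$. Some rounded values are:

| $k$ | $n/5$ | $n/4$ | $n/3$ | $n/2$ | $2n/3$ |
|---|---|---|---|---|---|
| $\Lambda(n,k)^{1/n}$ | 1.6442 | 1.7342 | 1.8103 | 1.5607 | 1.3455 |

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $1\le k\le n$. Every $(\min,+)$ program for $k$-Median with at most $2^{\delta n}$ registers has at least $\Lambda(n,k)\,2^{-\varepsilon n}$ steps. This holds even if the program only has to be correct for point sets in $\mathbb R^{n-1}$.*

**Theorem 2.** *For all $1\le k\le n$ there is a $(\min,+)$ program for $k$-Median with $O(n\log n)$ registers and $\Lambda(n,k)\,2^{O(n^{2/3}\log n)}$ steps. It is correct for all symmetric nonnegative distances.*

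Thus the base $1.89$ can be lowered to $\gamma$ without matching. For pure dynamic programs in subexponential space it can be lowered no further, and metric properties do not help.

To see where $\gamma$ comes from, suppose that all clusters have three points. We can deal with a cluster in two ways. One is to guess its center. The other is to keep it in one piece while we repeatedly halve the point set at random, as in the methods of Gurevich and Shelah [11] and Kneis et al. [12]. The two halves are solved separately, so the second way costs a factor $4\cdot4^{1/2}\cdot4^{1/4}\cdots=16$ per cluster.

Halving alone is much worse than guessing, but a mixture beats both. If we declare each point a center with probability $s$, the success probability per unit of work is $w_3(s)=s(1-s)^2+(1-s)^3/16$ per cluster. Its maximum is $\gamma^{-3}$.

The lower bound shows that no program does better than this mixture. We first turn a program with few registers into a shallow formula. The main difficulty is then specific to clustering. In the permanent, each subproblem uses a fixed set of rows and columns. Here subproblems may share centers, may leave points untouched, and need not specify which end of an edge is the center. We use the graph containers of Kleitman and Winston [13] to show that, up to $o(n)$ bits of information, each addition fixes a set of centers and splits the remaining points in two. We then follow the side that has more unresolved clusters and bound the probability that a random clustering survives all the splits.

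Theorems 1 and 2 are proved in Sections 3 and 4. In Section 5 we show that the memory restriction is necessary: with exponential memory $O(1.7548^n)$ steps suffice, although $1.5875^n$ are still needed. Fomin et al. also asked whether the facility location version can be solved in time $(2-\varepsilon)^m(mn)^{O(1)}$. Section 6 gives a negative answer for $(\min,+)$ programs.

Our lower bounds do not apply to algorithms that subtract or that branch on the distances. In particular, they do not cover the matching subroutine of [1] or the algorithms of [2, 3, 4]. The exact base for $(\min,+)$ programs with unrestricted memory remains open.

## 2 Preliminaries

Logarithms are binary. We use the standard estimate
$$\binom nz^{-1}\le (n+1)\,s^z(1-s)^{n-z}\qquad\text{for }s=z/n. \tag{1}$$

**The weights.** We have $w_1=1$ and $0\le w_r\le 1$. For fixed $s<1$, the sequence $w_r(s)$ is log-convex in $r$, since it is a sum of two geometric sequences. For $r\ge 2$ and $0\le b\le 1/r$, differentiation gives
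$$\max_{s}\ \bigl(s(1-s)^{r-1}+b(1-s)^r\bigr)=\frac1r\left(\frac{r-1}{r(1-b)}\right)^{r-1}. \tag{2}$$
In particular, $w_3$ has maximum $1024/6075=\gamma^{-3}$, attained at $s=13/45$. Since $13/32>(15/32)^{4/3}$, for all $r\ge3$ we have
$$w_r(13/45)=(32/45)^r\,(13/32+4^{1-r})\ge(32/45)^r(15/32)^{r/3}=\gamma^{-r}.$$
This gives $\Lambda(n,k)\le\gamma^n$ for $k<n/3$. For $k\ge n/3$ that inequality is immediate.

**Star forests.** Joining every non-center to its center turns a clustering into a forest of stars on $X$, where singleton clusters are isolated vertices. Let $\mathcal F_{n,k}$ be the family of all star forests on $X$ with $n-k$ edges, viewed as edge sets. The optimal cost is $\min_{F\in\mathcal F_{n,k}}d(F)$, where $d(F)=\sum_{e\in F}d(e)$. Note that $|\mathcal F_{n,k}|\le n^n$, and that every edge of a star forest has an endpoint of degree one. We write $V(g)$ for the set of endpoints of an edge set $g$.

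**Programs.** A $(\min,+)$ program is a sequence of steps $R\leftarrow\min(a,b)$ or $R\leftarrow a+b$. Here $R$ is a register, and each operand is a previously written register, an input distance or a real constant. The last step gives the output. The program may depend arbitrarily on $n$ and $k$, and the inputs do not occupy registers.

If every member of a family $G$ is disjoint from every member of a family $H$, their *join* is $G\oplus H=\{g\cup h: g\in G,\ h\in H\}$. A family has *degree* $N$ if all its members have size $N$. A *set program* is defined like a $(\min,+)$ program, with operations $\cup$ and $\oplus$, and with $\{\{e\}\}$ and $\{\emptyset\}$ in place of inputs and constants.

The next lemma is a local version of a standard argument [5, 6].

**Lemma 3.** *Let $\mathcal F\subseteq 2^E$ have degree $N$. Suppose that a $(\min,+)$ program outputs $\min_{F\in\mathcal F}d(F)$ for all $d$ in a neighborhood of the all-ones vector $\mathbf 1\in\mathbb R^E$. Then a set program with no more steps and no more registers outputs $\mathcal F$. Each of its steps contributes to the output and has a degree.*

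*Proof.* If the operands of a $\min$ step have different values at $\mathbf 1$, replace the larger by a second copy of the smaller. By continuity, no value changes near $\mathbf 1$.

Assign the set $\{0\}\subseteq\mathbb N^E$ to each constant, and the set containing the corresponding unit vector to each input. Take unions at $\min$ steps and Minkowski sums at $+$ steps. By induction, for small $z$, the value at $\mathbf 1+z$ of a step with set $M$ equals its value at $\mathbf 1$ plus $\min_{a\in M}a\cdot z$.

For the output we get $\min_{a\in M}a\cdot z=\min_{F\in\mathcal F}z(F)$ for small $z$, and hence for all $z$. Identify sets with their incidence vectors. Then $M$ and $\mathcal F$ have the same convex hull. The integer points of this $0/1$ polytope are exactly its vertices, so $M=\mathcal F$.

Delete the steps that do not contribute to the output. The set of each remaining step has a translate by a nonnegative integer vector that lies in $\mathcal F$. It therefore consists of $0/1$ vectors of equal weight, and all Minkowski sums are joins. ∎

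All distance vectors sufficiently close to $\mathbf 1$ are realized in $\mathbb R^{n-1}$. Indeed, the Gram matrix of the edge vectors at a vertex of the regular simplex is positive definite, and it stays so under small perturbations. Thus Lemma 3 applies to the programs of Theorem 1, with $\mathcal F=\mathcal F_{n,k}$.

**Formulas.** A *formula* is a rooted tree whose leaves hold arbitrary nonempty families. Its inner nodes are unions of any arity and binary joins. Its *join depth* is the largest number of joins on a root-to-leaf path.

A member $F$ of the output has a *derivation*. The root receives $F$, a union passes its set to a child whose family contains it, and a join divides its set into members of its children's families. Derivations have the following *exchange property*. If a node receives $g$, then every member $g'$ of its family is disjoint from $F\setminus g$, and $(F\setminus g)\cup g'$ belongs to the output. The same notions apply to set programs, unfolded into trees.

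## 3 Proof of Theorem 1

The proof has three parts. We convert the program into a formula, describe what a join does to a typical forest, and count the forests that one root-to-leaf path can account for. Throughout, $K$ is a fixed positive integer and $n$ is large. The $o(n)$ terms may depend on $K$ but not on $k$.

**Construction of the formula.** We follow the register contents backwards in time and then divide time into dyadic intervals. A similar division is used in monotone formulas for elementary symmetric polynomials [14].

**Lemma 4.** *Suppose that a set program as in Lemma 3 has $T$ steps and $S$ registers, and outputs a family $\mathcal F$ of degree at most $n$. Then $\mathcal F$ has a formula of join depth at most $2K$ with at most*
$$2T\,\bigl(2(\log T+2)(S+1)^{3K}\bigr)^K$$
*leaves, each of degree at most $2n/K$.*

*Proof.* Put $b=n/K\ge1$. Call an operand or a step *heavy* if its degree exceeds $b$. Heavy operands are results of steps. If the output is not heavy, one leaf suffices.

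Otherwise we build a layered graph. Its vertices, called *states*, are multisets of heavy steps. We start with the state $\{T\}$ at time $T$. A state $Q$ at time $t\ge 1$ has the following arcs to time $t-1$.

- If $t\notin Q$, it has an arc to $Q$ with label $\{\emptyset\}$.
- If $t\in Q$ and step $t$ is a union, it has one arc for each operand. If step $t$ is a join, it has one arc, which takes both operands. Along an arc, $t$ is replaced by the heavy operands taken. The label is the join of the other operands taken, or $\{\emptyset\}$ if there are none.

By induction, at each time $\mathcal F$ is the union, over all paths from the start, of the Minkowski sum of the labels on the path and the families in the state reached. Hence no state repeats a step, as otherwise a member of $\mathcal F$ would repeat an element. Also, each state has fewer than $K$ steps, because their degrees sum to at most $n$.

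The results of all steps in a state at time $t$ are in registers after step $t$. So there are at most $W=(S+1)^K$ states at each time, and the only state at time $0$ is empty. All labels have degree at most $2b$.

Append arcs labelled $\{\emptyset\}$ until the graph has length $2^p<2T$. For states $u,v$ connected by a path, let $[u,v]$ be the union, over all such paths, of the join of their labels. This family has a degree, since $u$ is reachable from the start and $v$ reaches the end. Put $c=2(p+1)W^3$.

We prove the following by induction on $j$. If $u,v$ lie at the ends of a dyadic interval $I$ and $[u,v]$ has degree $\Delta\le jb$, then $[u,v]$ has a formula of join depth at most $2j$ with at most $|I|c^j$ leaves, each of degree at most $2b$.

If $\Delta\le2b$, use one leaf. Otherwise, for each path from $u$ to $v$, choose a minimal dyadic interval $J\subseteq I$ on which its labels have total degree greater than $\Delta-b$. Let $u',v'$ be the states of the path at the ends of $J$.

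The family $[u,u']\oplus[v',v]$ has degree less than $b$, and we make it a leaf. If $|J|=1$, we also make $[u',v']$ a leaf and join the two. If $|J|>1$, let $y$ be the state at the midpoint of $J$ and form
$$\bigl([u,u']\oplus[v',v]\bigr)\oplus\bigl([u',y]\oplus[y,v']\bigr).$$
By minimality of $J$, the last two families have degree at most $(j-1)b$, so the induction hypothesis applies to them.

The union of the distinct terms obtained is $[u,v]$. For each $J$ there are at most $W^3$ terms, each with at most $2|J|c^{j-1}$ leaves. Since $\sum_J|J|\le(p+1)|I|$, the induction is complete. The lemma is the case $j=K$. ∎

**The structure of a join.** Fix cluster sizes $r_1,\dots,r_k\ge1$ that sum to $n$, *none of them equal to 2*. In the rest of this section, $F$ denotes a star forest with these sizes. Its vertices of degree one are *satellites*, and its other vertices are *centers*. A center with a satellite has at least two.

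We use the following form of the Kleitman–Winston lemma.

**Lemma 5** ([13]). *Every graph $\Gamma$ on $X$ has a family of at most $(n+1)^{\sqrt n}$ vertex sets, called containers, with the following properties. Every independent set lies in a container, and every container induces a subgraph of maximum degree at most $\sqrt n$.*

*Proof.* Given an independent set $I$, start with $Y=X$. While some $v\in I$ has more than $\sqrt n$ neighbors in $Y$, select $v$ and delete those neighbors from $Y$. At most $\sqrt n$ vertices are selected, they determine $Y$, and $I\subseteq Y$ throughout. The container consists of the vertices of the final $Y$ with at most $\sqrt n$ neighbors in $Y$. ∎

Let $g_1,g_2\subseteq F$ be disjoint. A pair $(Y_1,Y_2)$ of subsets of $X$ *separates* them if $V(g_1)\subseteq Y_1$, $V(g_2)\subseteq Y_2$, and no satellite in $V(g_1\cup g_2)$ lies in $Y_1\cap Y_2$.

**Lemma 6.** *Consider a formula for $\mathcal F_{n,k}$ with at most $4^n$ leaves. One can assign to each join a list of $2^{o(n)}$ pairs so that the following holds for at least half of the forests $F$. Whenever a derivation of $F$ divides a set into $g_1,g_2$ at a join, some pair in the list of that join separates $g_1,g_2$.*

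*Proof.* For a join of families $G_1,G_2$, let $\Gamma_i$ be the graph on $X$ formed by all edges that occur in members of $G_i$. Let $U_i$ be the set of their endpoints. Consider the graphs $\Gamma_i[Y]$, over all joins, both values of $i$, and all containers $Y$ of $\Gamma_i$. There are $2^{O(n)}$ of them. Put $\mu=\lceil n/\sqrt{\log n}\,\rceil$, and call $F$ *typical* if it has fewer than $\mu$ edges in each of these graphs.

A uniformly random $F$ is the image of a fixed forest under a random permutation. Fix $\mu$ edges of that forest and a graph of maximum degree at most $\sqrt n$. Reveal the images of the centers of these edges, and then those of their satellites. Each satellite lands next to its center with conditional probability at most $\sqrt n/(n-2\mu)\le2/\sqrt n$. By a union bound, $F$ is atypical with probability at most
$$2^{O(n)}\cdot 2^n\,(2/\sqrt n)^{\mu}=o(1).$$

Now let $F$ be typical, let $g_1,g_2$ be its parts at a join, and put $g_0=F\setminus(g_1\cup g_2)$.

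The set $V(g_2)$ is independent in $\Gamma_1$. Otherwise some $g_1'\in G_1$ contains an edge with both ends in $V(g_2)$. Since $g_1'$ and $g_2$ are disjoint, both ends have degree at least two in the star forest $g_0\cup g_1'\cup g_2$, which is impossible.

Choose a container of $\Gamma_1$ that contains $V(g_2)$, and let $Y_2$ be its intersection with $U_2$. Define $Y_1$ symmetrically.

Suppose that a satellite $x\in Y_2$ has its edge $xc$ in $g_1$. Since $x\in U_2$, some $g_2'\in G_2$ has an edge at $x$. In the star forest $g_0\cup g_1\cup g_2'$, the point $x$ has degree at least two, so $c$ has degree one. But $c$ has another edge in $F$, and that edge must therefore belong to $g_2$. Hence $c\in Y_2$, and $xc$ is an edge of $\Gamma_1[Y_2]$.

By typicality there are fewer than $\mu$ such satellites. None of them lies in $V(g_2)$, so we remove them from $Y_2$. We treat $Y_1$ in the same way. The resulting pair separates $g_1,g_2$. It is determined by the join, two containers and two sets of fewer than $\mu$ points. This gives $2^{o(n)}$ possibilities per join. ∎

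Say that $g\subseteq F$ *owns* a set $A\subseteq X$ if every edge of $F$ that meets $A$ lies in $g$, and every center in $A$ has all its satellites in $A$.

**Observation 7.** *Suppose that $g_1\cup g_2$ owns $A$ and that $(Y_1,Y_2)$ separates $g_1,g_2$. Then $g_1$ owns $A\setminus Y_2$, and $g_2$ owns $(A\cap Y_2)\setminus Y_1$. The remaining set $A\cap Y_1\cap Y_2$ consists of centers.*

*Proof.* A point of $A\setminus Y_2$ has no edge in $g_2$, so all its edges are in $g_1$. If it is a center, its satellites lie in $A\cap V(g_1)$, hence in $Y_1$ and outside $Y_2$. Likewise, a point of $(A\cap Y_2)\setminus Y_1$ has all its edges in $g_2$. If it is a center, its satellites lie in $A\cap Y_2$ and outside $Y_1$. Finally, every satellite in $A$ belongs to $V(g_1\cup g_2)$, so it avoids $Y_1\cap Y_2$. ∎

**Counting.** The *load* $\ell(A)$ of a set $A$ is the total number of satellites of the centers in $A$. A *record* is a sequence of partitions
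$$A_{i-1}=A_i\sqcup B_i\sqcup Z_i\qquad(1\le i\le D),$$
where $A_0=X$ and $D\le2K$. The forest $F$ *fits* the record if:

1. $Z=Z_1\cup\dots\cup Z_D$ consists of centers;
2. for each $i$, every center in $A_i$ has its satellites in $A_i$, and every center in $B_i$ has its satellites in $B_i$;
3. $\ell(B_i)\le\ell(A_i)$ for each $i$, and $\ell(A_D)\le2n/K$.

**Lemma 8.** *A uniformly random $F$ fits a given record with probability at most*
$$(n+1)^{2K+1}\,16^{n/K}\max_s\prod_{j=1}^kw_{r_j}(s).$$

*Proof.* Generate $F$ in two stages. First choose distinct centers $c_1,\dots,c_k$ uniformly at random, and give $r_j-1$ slots to $c_j$. Then place the other points into the slots by a uniformly random bijection. The first stage determines all loads, and hence conditions 1 and 3. Fix an outcome of it that satisfies both.

Let $E_i$ be the event that condition 2 holds for all indices up to $i$. Condition on $E_{i-1}$ and on the set $P$ of points placed in the slots of the centers in $A_i\cup B_i$. These centers lie in $A_{i-1}$, and therefore so does $P$. Hence permuting $P$ among these slots preserves $E_{i-1}$.

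It follows that the points in the slots of the centers in $B_i$ form a uniformly random $\ell(B_i)$-subset of $P$. The event $E_i$ requires this subset to be $P\cap B_i$. Since $|P|=\ell(A_i)+\ell(B_i)\ge2\ell(B_i)$,
$$\Pr[E_i\mid E_{i-1}]\le\binom{2\ell(B_i)}{\ell(B_i)}^{-1}\le(n+1)\,4^{-\ell(B_i)}.$$
Moreover, $\sum_i\ell(B_i)=\ell(X\setminus Z)-\ell(A_D)\ge\ell(X\setminus Z)-2n/K$. So $F$ fits with probability at most $(n+1)^{2K}16^{n/K}$ times
$$\mathbb E\left[\mathbf 1\{Z\text{ consists of centers}\}\cdot4^{-\ell(X\setminus Z)}\right].$$

Put $z=|Z|$ and $s=z/n$. For each $z$-subset $J\subseteq\{1,\dots,k\}$, the event $Z=\{c_j:j\in J\}$ has probability $\binom nz^{-1}$. By (1), the expectation is at most
$$(n+1)\sum_{J}\ \prod_{j\in J}s(1-s)^{r_j-1}\prod_{j\notin J}4^{1-r_j}(1-s)^{r_j}\ \le\ (n+1)\prod_{j=1}^kw_{r_j}(s). \tag{3}$$
This proves the lemma. ∎

**Lemma 9.** *Suppose that a formula for $\mathcal F_{n,k}$ has join depth at most $2K$ and has $L$ leaves, each of degree at most $2n/K$. Then*
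$$L\ge 2^{-4n/K-o(n)}\Big/\max_s\prod_jw_{r_j}(s).$$

*Proof.* Since $\prod_jw_{r_j}(0)\ge4^{-n}$, we may assume $L\le4^n$. Take a forest $F$ covered by Lemma 6 and fix a derivation of it. We walk down the derivation, maintaining a set owned by the current part of $F$. Initially this set is $A_0=X$.

At the $i$-th join, take a separating pair from the list and apply Observation 7 to $A_{i-1}$. Of the two owned sets, let $A_i$ be one with the larger load and let $B_i$ be the other. Let $Z_i$ be the rest. Continue to the child whose part owns $A_i$.

At a leaf, the load of the owned set is at most the degree of the leaf. Thus $F$ fits the resulting record.

The leaf determines the path, and the path together with the at most $2K$ chosen pairs determines the record. Hence there are $L\cdot2^{o(n)}$ records such that at least half of all forests fit one of them. Now apply Lemma 8. ∎

*Proof of Theorem 1.* We may assume $n-k\ge2$, since otherwise $\Lambda(n,k)<3$. Choose the cluster sizes as follows.

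- If $k<n/3$, use $k-j$ clusters of size $q$ and $j$ clusters of size $q+1$, as in the definition of $\Lambda$. Here $q\ge3$.
- If $k\ge n/3$ and $n-k$ is even, use $(n-k)/2$ clusters of size $3$.
- If $k\ge n/3$ and $n-k$ is odd, use one cluster of size $4$ and $(n-k-3)/2$ clusters of size $3$.

In the last two cases, the remaining points are singletons. In every case $\max_s\prod_jw_{r_j}(s)=O(1/\Lambda(n,k))$.

Let the program have $T$ steps and at most $2^{\delta n}$ registers. We may assume $T\le2^n$. Lemmas 3 and 4 give a formula with at most $T\cdot2^{3K^2\delta n+o(n)}$ leaves. By Lemma 9,
$$T\ge\Lambda(n,k)\,2^{-4n/K-3K^2\delta n-o(n)}.$$
Take $K=\lceil12/\varepsilon\rceil$ and $\delta=\varepsilon/(9K^2)$. ∎

## 4 A Matching Polynomial-Space Program for $k$-Median

We now prove Theorem 2. We describe a randomized program and then fix its random choices. Assume that $n$ is large, and write $\Lambda=\Lambda(n,k)$ and $h=\lceil n^{2/3}\rceil$. If $k\ge n/3$, let $s=13/45$. Otherwise let $s$ attain the maximum in the definition of $\Lambda$.

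Either point of a two-point cluster can serve as its center. Accordingly, put $w_2^*=w_2(s)+s(1-s)$, and $w_r^*=w_r(s)$ for $r\ne2$.

**Observation 10.** *For all positive integers $r_1,\dots,r_k$ with sum $n$, we have $\prod_jw^*_{r_j}\ge1/\Lambda$.*

*Proof.* If $k<n/3$, log-convexity shows that $\prod_jw_{r_j}(s)$ is smallest when the sizes differ by at most one. Its value is then $1/\Lambda$.

If $k\ge n/3$, it suffices to show $w_r^*\ge w_3(s)^{(r-1)/2}$ for all $r$. For $r\neq2$ this follows from $w_1=1$ and log-convexity. For $r=2$ we have $w_2^*=1088/2025>1/2>\sqrt{w_3(s)}$. ∎

**Algorithm.** Given a set $Z$ of open centers, the procedure $\mathrm{Halve}(A,t)$ takes a set $A\subseteq X\setminus Z$ and a number $t$. It returns a table. The $j$-th entry is either $\infty$ or the cost of some way to serve $A$ from $Z$ and $j$ further centers in $A$.

- If $t\le4h$, try every $C'\subseteq A$ with $|C'|\le4h$ as a set of further centers. Scan the other points of $A$. Each either becomes a singleton cluster or pays its distance to $Z\cup C'$. Keep the least cost for each number of centers.
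- Otherwise repeat the following $\lceil n^22^t\rceil$ times. Split $A$ uniformly at random into $A_1,A_2$, call $\mathrm{Halve}(A_i,t/2+h)$ for $i=1,2$, and take the $(\min,+)$ convolution of the two tables. Return the entrywise minimum over all repetitions.

The main program considers every integer $t\ge0$ with $4^t\le n\Lambda$. For each, it draws $\lceil n^3\Lambda4^{-t}\rceil$ sets $Z_0$, including every point independently with probability $s$. For each $Z_0$ it tries all sets $Z=Z_0\cup Z_1$ with $|Z_1|\le h$ and $|Z|\le k$, and reads entry $k-|Z|$ of $\mathrm{Halve}(X\setminus Z,t)$. It outputs the least value found.

Which entries are infinite does not depend on the distances, so these entries can be omitted. Fixing the random choices then gives a $(\min,+)$ program.

**Running time.** We have $t\le n$, and at recursion depth $i$ the second argument is at most $t/2^i+2h$. Hence the depth is at most $\log n$, and the arguments along a branch sum to at most $2t+O(h\log n)$. A call from the main program therefore takes $4^t2^{O(h\log n)}$ steps, and the total is $\Lambda\cdot2^{O(h\log n)}$. Each recursion level stores a constant number of tables, so $O(n\log n)$ registers suffice.

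**Correctness.** The output is always the cost of a feasible solution. Fix $F\in\mathcal F_{n,k}$, with arbitrary cluster sizes $r_1,\dots,r_k$. We show that, with high probability, the output is at most $d(F)$ for all $d$.

Call $Z_0$ *admissible* if it consists of centers of $F$, for some choice of centers in the two-point clusters. Let $\ell$ be the number of edges in the clusters that miss $Z_0$. By independence and Observation 10,
$$\mathbb E\left[\mathbf 1\{Z_0\text{ is admissible}\}\cdot4^{-\ell}\right]=\prod_jw^*_{r_j}\ge1/\Lambda .$$
So for some $t\in\{0,\dots,n-1\}$, the set $Z_0$ is admissible and has $\ell=t$ with probability at least $4^t/(n\Lambda)$. In particular $4^t\le n\Lambda$, and the program draws such a set except with probability $\exp(-n^2)$. Let $Z_1$ consist of the centers of the clusters with more than $n^{1/3}$ points.

A call $\mathrm{Halve}(A,t')$ is *faithful* if each cluster that misses $Z$ lies entirely inside or entirely outside $A$, and those inside have at most $t'$ edges in total. The initial call is faithful.

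In a faithful call, a random split keeps all the clusters inside $A$ whole with probability at least $2^{-t'}$. Conditioned on this, they choose their sides independently and uniformly. The number of their edges on one side then has variance at most $n^{4/3}/4\le h^2/4$. By Chebyshev's inequality, both subcalls are faithful with conditional probability at least $3/4$. Thus some repetition gives two faithful subcalls, except with probability $\exp(-3n^2/4)$.

Following one such repetition in each call, we visit at most $2n$ calls. In a faithful call with $t'\le 4h$, at most $4h$ non-singleton clusters have their center in $A$. So the entry for the number of centers of $F$ in $A$ is at most what $F$ pays for $A$. The convolutions then give an output of at most $d(F)$.

The failure probability for $F$ is at most $\exp(-n^2)+2n\exp(-3n^2/4)<n^{-n}$. Hence one outcome of the random choices works for all $F$. This proves Theorem 2. ∎

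## 5 Bounds for Unrestricted Space

Exponential memory lowers the base strictly below $\gamma$, but it leaves the problem exponentially hard for pure dynamic programming.

**Theorem 11.** *For every $k$, there is a $(\min,+)$ program for $k$-Median with $O(1.7548^n)$ steps. If $n$ is large and $k=n/4$, every such program has at least $1.5875^n$ steps, regardless of its number of registers.*

*Proof.* For the upper bound, fix a clustering and order the points by independent uniform times in $[0,1]$. Condition on the time $\alpha$ of a point $x$. A cluster of size $r$ that does not contain $x$ has points on both sides of $x$ with probability
$$1-\alpha^r-(1-\alpha)^r\le1-2^{1-r}\le r/4,$$
independently of the other clusters. Put $q=n/4+n^{2/3}+1$. By Hoeffding's inequality and a union bound over $x$, with probability at least $1/2$ no point lies in the time span of more than $q$ clusters. There are at most $n^n$ clusterings, so some list of $n^2$ orders contains such an order for each of them.

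For each order in the list, compute a shortest path in the following acyclic graph. A vertex $(i,Z,j)$ records that the first $i$ points are served, that the set $Z$ of at most $q$ centers is open, and that $j\le k$ openings have been made. An arc opens a center, closes a center, or serves the next point from a member of $Z$ at the cost of their distance.

Every path from $(0,\emptyset,0)$ that serves all points uses at most $k$ centers. In a suitable order, an optimal clustering gives such a path. The number of steps is
$$n^{O(1)}\sum_{i\le q}\binom ni=(4/3^{3/4})^{n+o(n)}=O(1.7548^n).$$

For the lower bound, take a program with $T\le2^n$ steps and apply Lemma 3. Put $N=n-k$. Every derivation contains a join $v$ of degree greater than $N/2$ whose operands $G_v,H_v$ have degree at most $N/2$. Let $O_v$ consist of the sets $F\setminus g$, over all derivations of a forest $F$ in which $v$ receives $g$. By the exchange property,
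$$\mathcal F_{n,k}=\bigcup_vO_v\oplus(G_v\oplus H_v).$$
This is a formula with at most $3T$ leaves, each of degree at most $N/2$.

Let all clusters have size $4$. Apply Lemma 6, and then Observation 7 at both joins of a term. For at least half of the forests we obtain a partition $X=Z\sqcup A_1\sqcup A_2\sqcup A_3$ from a fixed collection of $T\cdot2^{o(n)}$ partitions. Here $Z$ consists of centers, and each $A_i$ is owned by a set of at most $N/2$ edges. In particular, $A_i$ contains $N_i\le N/2$ satellites.

Fix a partition, and generate $F$ in two stages as in Lemma 8. The first stage determines the numbers $N_i$. Suppose that it makes all points of $Z$ centers and gives $N_i\le N/2$ for each $i$. In the second stage, label each slot by the index of the part that contains its point.

These labels are distributed as independent labels with probabilities $N_i/N$, conditioned on their counts being $N_1,N_2,N_3$. That count vector is the most likely one, so it has probability at least $(n+1)^{-2}$. Ownership prescribes the label of every slot whose center is outside $Z$. This has probability at most $(n+1)^22^{-\ell(X\setminus Z)}$.

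Now repeat (3) with $2$ in place of $4$, and use (2). One partition accounts for a fraction of at most
$$(n+1)^3\max_s\bigl(s(1-s)^3+(1-s)^4/8\bigr)^{k}=(n+1)^3(54/343)^{n/4}$$
of the forests. Hence $T\ge(343/54)^{n/4}2^{-o(n)}$, and $(343/54)^{1/4}>1.5875$. ∎

## 6 Hardness of $k$-Median Facility Location

In $k$-Median Facility Location, the $n$ clients are served by at most $k$ centers chosen from a separate set of $m$ facilities. Enumerating the sets of centers is a $(\min,+)$ program with $\binom mk(mn)^{O(1)}$ steps. A cut-and-paste argument in the style of [5] shows that this is optimal up to the polynomial factor.

**Theorem 12.** *If $1\le k\le m$ and $n\ge6m^2$, every $(\min,+)$ program for $k$-Median Facility Location has at least $\binom mk$ steps.*

*Proof.* Fix all client–client and facility–facility distances to $1$. Apply Lemma 3 to the family of maps from clients to facilities whose image has size at most $k$. By the exchange property, all members of the family at a step $v$ are maps with the same domain $A_v$.

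Call $v$ *balanced* if $n/3\le|A_v|\le2n/3$. Every derivation contains a balanced step, found by always descending to the larger part.

We may assume that there are at most $2^m$ steps. Let $C$ be a set of $k$ facilities, and take a uniformly random map from the clients to $C$. The probability that it misses a member of $C$ on $A_v$ or on its complement, for some balanced $v$, is at most
$$2^{m+1}k\exp(-n/(3k))\le2^{m+1}m\exp(-2m)<1.$$
Choose a map $\varphi_C$ for which this does not happen, and a balanced step $v_C$ in a derivation of it.

Suppose that $v_C=v_{C'}=v$. By the exchange property, the map equal to $\varphi_C$ on $A_v$ and to $\varphi_{C'}$ elsewhere belongs to the output. Its image is $C\cup C'$, so $C=C'$. Thus the $\binom mk$ steps $v_C$ are distinct. ∎

For $k=\lfloor m/2\rfloor$ and $n=6m^2$, this excludes $(\min,+)$ programs with $(2-\varepsilon)^m(mn)^{O(1)}$ steps.
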